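\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\allowdisplaybreaks

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\IP}{{\mathbb P}}
\newcommand{\IE}{{\mathbb E}}
\newcommand{\IQ}{{\mathbb Q}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\eps}{\varepsilon}

\title{On recurrent and transient states of loss networks\\
with infinite mean service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study loss networks with finitely many states and Poisson (or, more
generally, balanced) arrivals, in which the service times have infinite
means. Their densities are assumed to be regularly varying up to constant
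factors, with tail indices in $(0,1)$ and with slowly varying parts that
are suitable powers of one function. We find the set of recurrent states,
by an integral test that also decides the critical cases. In general this
set is random. The network performs a local search for a heaviest
configuration, the tails determine how many customers can be exchanged at
once, and the search ends on a plateau of local maxima. The product-form
distribution with truncated means decides the recurrence of the empty
state, and of every state of the Erlang system, but not that of a general
state.
\\[.3cm]\textbf{Keywords:} loss network, insensitivity, transience,
recurrence, heavy tails, local search
\\[.3cm]\textbf{AMS 2020 subject classifications:}
60K25, 60K20, 90B15
\end{abstract}

The subject of this paper is a loss network with $p$ classes of customers
(see e.g.~\cite{Kelly}). Its \emph{state} $Y_t\in\Z_+^p$ records how many
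customers of each class are in service at time~$t$, and $Y_0=0$. The
admissible states form a finite set~$\NN$, such that $0\leq n'\leq n\in\NN$
implies $n'\in\NN$. In state~$n$, customers of class~$r$ are admitted at
rate
\[
 \lambda_r(n)=\Lambda(n+e_r)/\Lambda(n),
\]
where $\Lambda$ is positive on~$\NN$ and zero elsewhere; such rates are
called \emph{balanced}. The usual model, with Poisson arrivals that are
lost when there is no room for them, is $\Lambda(n)=\prod_r\lambda_r^{n_r}$
on~$\NN$. Admitted customers are served without waiting. The service times
are independent and positive, and those of class~$r$ are distributed
as~$S_r$, with law~$F_r$.

Put $m_r(t)=\IE(S_r\wedge t)$, and let $\pi_t$ be the probability measure
\begin{equation}
\label{product}
 \pi_t(n)\propto\Lambda(n)\prod_{r}\frac{m_r(t)^{n_r}}{n_r!}.
\end{equation}
When the means are finite, $\pi_\infty$ is the stationary distribution,
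whatever the laws~$F_r$ are. This is the classical insensitivity
property~\cite{BLL,Zachary}. For the $M/G/\infty$ queue with an arbitrary
service time of infinite mean, Popov~\cite{Popov} proved that
$\liminf Y_t$ is a.s.\ the least~$k$ with $\int^\infty\pi_t(k)\,dt=\infty$.
In particular, that queue can have both recurrent and transient states, and
the product form still tells which are which. Its customers, however, do
not interact. We ask what happens when they compete for resources.

We assume that there are numbers $w_r\in(0,1)$ and a function~$g$,
regularly varying of index~$1$, such that on some half-line $[t_0,\infty)$
each~$S_r$ has a density
\begin{equation}
\label{tails}
 f_r(t)\asymp t^{-2}g(t)^{w_r}
\end{equation}
(the sign $\asymp$ means that the ratio is bounded away from~$0$
and~$\infty$). Thus $S_r$ has tail index $\alpha_r=1-w_r$. This covers
Pareto-type densities $f_r(t)\asymp t^{-1-\alpha_r}$ with arbitrary
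$\alpha_r\in(0,1)$. It also covers any regularly varying density with tail
index in $(0,1)$ that is common to all classes.

Define the \emph{height} of a state by $H(n)=\sum_r w_rn_r$, and write
$n\to n'$ if
\begin{equation}
\label{test}
 \int_1^\infty\prod_{r}m_r(t)^{-(n_r-n'_r)^+}\,dt=\infty .
\end{equation}
Only the customers that must be removed to get from~$n$ to~$n'$ enter this
test. A \emph{trap} is a minimal nonempty set $W\subset\NN$ with the
property
\begin{equation}
\label{trap}
 n\in W,\quad n\to n',\quad H(n')\geq H(n)
 \qquad\Longrightarrow\qquad n'\in W.
\end{equation}
All states of a trap have the same height, and different traps are
disjoint. Let $\overline W=\{n'\in\NN:n\to n'\text{ for some }n\in W\}$.
Finally, let~$\RR$ be the set of \emph{recurrent} states, that is, of
those~$n$ for which $\{t:Y_t=n\}$ is unbounded.

\begin{theorem}
\label{t_main}
Assume that $\NN$ is finite, the arrival rates are balanced,
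and~\eqref{tails} holds. Then a.s.\ there is a (random) trap~$W$ such that
\[
 \RR=\overline W
 \qquad\text{and}\qquad
 \lim_{t\to\infty}\frac1t\int_0^t\mathbf 1\{Y_s\in W\}\,ds=1 .
\]
Every trap occurs with positive probability.
\end{theorem}

Let us comment on related work before turning to the proof.
Theorem~\ref{t_main} does not contain the theorem of~\cite{Popov}, which
has infinitely many servers and no condition like~\eqref{tails}. On the
other hand, the Poisson representation and the monotonicity used there are
not available in a loss network. For $\NN=\{0,1\}^p$ and Poisson arrivals
the classes are independent, and~\eqref{test} is the familiar test for
intersections of renewal processes (see e.g.~\cite{AB}). A threshold of
similar origin appears in the renewal contact process on a finite
graph~\cite{FGS}. Recurrence questions for networks with exponential
servers were recently studied in~\cite{MPW,PopovJ}; the second of these
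papers also works with a non-summable product-form measure. We know of no
earlier classification for loss networks with infinite mean service times.
Two ideas below are borrowed. Our upper bound uses the forward--backward
martingale decomposition of Lyons and Zheng~\cite{LZ}. Our lower bound is a
form of the principle that the capacities of a Markov process dominate
those of its symmetrisation (see e.g.~\cite{GL}).

The picture behind the theorem is as follows. Around time~$T$ the network
is mostly blocked by customers whose service times are of order~$T$. It
moves when the places of a group of them become free together, while the
others stay. The test~\eqref{test} says which groups can be released
infinitely often. We estimate the probability of such a release under an
infinite invariant measure, and then transfer the estimates to the network
itself.

\medskip

We begin with notation. The constants $c,C$, and those implied by
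$\lesssim$ and~$\asymp$, depend only on the model and on the exponent~$h$
below, unless a subscript says otherwise. The letter~$T$ stands for a large
power of~$2$. We may assume that $t_0$ is a power of~$2$, and that $g\geq1$
is nondecreasing on $[0,\infty)$. We use Karamata's theorem and Potter's
bounds~\cite{BGT} freely. They give, for $t\geq1$,
\[
 \bar F_r(t):=\IP[S_r>t]\asymp g(t)^{w_r}/t,
 \qquad m_r(t)\asymp g(t)^{w_r}.
\]
For $h>0$ put
\[
 U_h(t)=\int_0^tg(s)^{-h}ds,\qquad
 \eps_h(t)=\frac{t\,g(t)^{-h}}{U_h(t)}\leq1 .
\]
If $h<1$ then $\eps_h\asymp1$. If $h\geq1$ then $U_h$ is slowly varying.
The function~$\eps_1$ is slowly varying and tends to~$0$. Comparison with
$\int U_h'/U_h$ shows that $\sum_k\eps_h(2^k)<\infty$ if and only if
$U_h(\infty)<\infty$.

Let $M$ be the largest number of customers in a state, and choose
$\gamma\in(0,1)$ so that distinct heights differ by at least~$\gamma$. Put
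\[
 d(n,n')=H(n)-H(n\wedge n'),
\]
which is symmetric on states of equal height. Let $h_*=1$ if
$U_1(\infty)<\infty$. Otherwise, take $h_*\in(1,1+\gamma)$ such that $d$
has no values in $(1,h_*)$. In both cases
\begin{equation}
\label{hstar}
 n\to n'\iff d(n,n')<h_*,
 \qquad\text{and}\qquad\sum_k\eps_{h_*}(2^k)<\infty .
\end{equation}
For $B\subset\NN$ let $B^h=\{n':d(n,n')<h\text{ for some }n\in B\}$. We
call~$B$ \emph{$h$-closed} if its states have a common height and all
states of $B^h\setminus B$ are lower. The states of such a set are maximal
elements of~$\NN$. A trap~$W$ is $h_*$-closed, and $\overline W=W^{h_*}$.

The \emph{age} of a customer is its elapsed service time. The list~$\xi_t$
of the classes and ages of the customers present is a strong Markov
process. We write $\IP_x$ for its law started from~$x$, and $\IP_{n,T}$ for
the law started from state~$n$ with all ages equal to~$T$.

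Next, we construct the invariant measure. Describe a customer by its
class~$r$, arrival time~$t$ and service time~$\ell$, and let $\nu$ be the
measure equal to $dt\,F_r(d\ell)$ on class~$r$. Start the network at
time~$t_1$ as follows: state~$n$ has weight $\Lambda(n)/\prod_rn_r!$, and
each of its customers is distributed according to~$\nu$, restricted to the
customers of the right class present at~$t_1$. Then the set of customers
served at some moment of $[t_1,t_2]$ has density
\[
 \Lambda(Y_{t_1})\prod_{\text{arrivals }t\in(t_1,t_2]}
 \frac{\Lambda(Y_t)}{\Lambda(Y_{t-})}\,
 \exp\Big(-\int_{t_1}^{t_2}\sum_r\lambda_r(Y_t)\,dt\Big)
\]
with respect to $\sum_k\nu^{\otimes k}/k!$ (the density is zero if $Y$
leaves~$\NN$). The product of $\Lambda(Y_t)/\Lambda(Y_{t-})$ over
\emph{all} jumps is $\Lambda(Y_{t_2})/\Lambda(Y_{t_1})$, so the density is
unchanged by the reflection of $[t_1,t_2]$. In particular, the customers
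present at~$t_2$ have the same distribution, up to a shift, as those
present at~$t_1$. We thus obtain a $\sigma$-finite measure~$\IQ$ on
two-sided trajectories which is invariant under shifts and time reversal.
Under~$\IQ$, the distribution~$\mu$ of~$\xi_t$ gives weight
$\Lambda(n)/\prod_rn_r!$ to state~$n$, and weight $\bar F_r(a)\,da$ to each
age.

Let $\IQ_T$ be the restriction of~$\IQ$ to the event that no customer is
present throughout $[-T,T]$. For any $|t|\leq T$, this event is determined
by the arrival and departure times of the customers present at~$t$. Each of
them has age or remaining service time at most~$2T$, and therefore
contributes a factor at most $2m_r(2T)$ to the total mass. Hence
\begin{equation}
\label{mass}
 \IQ_T[Y_t=n]\lesssim g(T)^{H(n)},\qquad|t|\leq T.
\end{equation}

\begin{lemma}
\label{l_compare}
Let $q\in(0,1]$ and $qT\geq t_0$. Let $x$ be an age configuration with
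state~$n$, and let $E$ be an event determined by $(Y_t)_{t\geq0}$.
\begin{itemize}
\item[(i)] If all ages in~$x$ lie in $[qT,T/q]$, then
$\IP_x[E]\asymp_q\IP_{n,T}[E]$.
\item[(ii)] $\IP_{n,T}[E]\lesssim g(T)^{-H(n)}\,\IQ_{4T}[Y_0=n,\,E]$.
\end{itemize}
Suppose in addition that $E$ is determined by $(Y_t)_{0\leq t\leq4T}$.
\begin{itemize}
\item[(iii)] If all ages in~$x$ are at least~$qT$, then
$\IP_x[E]\lesssim q^{-M}\IP_{n,T}[E]$.
\item[(iv)] For $|t|\leq4T$,
\[
 \IQ_{4T}[Y_t=n,\text{ all ages at $t$ are}\geq qT,\ Y_{t+\cdot}\in E]
 \lesssim_q g(T)^{H(n)}\IP_{n,T}[E].
\]
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to compare the distributions of the remaining service times,
which are product measures in all cases. At age $a\geq t_0$ the remaining
time has density $f_r(a+\cdot)/\bar F_r(a)$. By~\eqref{tails}, this gives
(i). Integrating (i) against~$\mu$ over ages in $[T,2T]$ gives~(ii).

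For the last two claims, we may identify all remaining times larger
than~$4T$. Under $\IP_{n,T}$ the density is at least $c/T$ on $[0,4T]$, and
the mass beyond~$4T$ is at least~$c$. In~(iii), the density is at most
$C/(qT)$ and the total mass is~$1$. In~(iv), the density is at most
$\bar F_r(qT)\lesssim_q g(T)^{w_r}/T$ and the total mass is at most
$Cg(T)^{w_r}$.
\end{proof}

To apply Lemma~\ref{l_compare} we need moments at which all customers are
old. Let us call a time interval a \emph{rest} if $Y$ stays in one maximal
state throughout it. At the end of a rest of length~$a$, all ages are at
least~$a$.

\begin{lemma}
\label{l_rest}
There are an integer~$L$ and $c>0$ such that, for all large~$a$ and for any
initial state and remaining service times, each of the following events has
probability at least~$c$:
\begin{itemize}
\item[(i)] $[0,La]$ contains a rest of length~$a$;
\item[(ii)] no customer admitted in $[0,a]$ has service time larger
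than~$2a$.
\end{itemize}
\end{lemma}

\begin{proof}
Sample in advance the service times of the successive admitted customers of
each class. Sample also the standard exponential variables that trigger the
successive admissions; these are used up at rate $\sum_r\lambda_r(Y_t)$,
which is at least some $\lambda_*>0$ in non-maximal states. Let
$J_r=\lceil1/\bar F_r(a)\rceil$, so that $J_r\to\infty$, $J_r=o(a)$ and
$J_rm_r(a)\lesssim a$.

Consider the following event. For each~$r$, exactly~$M$ of the first~$J_r$
service times of class~$r$ exceed~$La$, while the others (the \emph{short}
ones) are at most~$a$ and have sum at most~$C_1a$. Also, the first
$1+\sum_rJ_r$ exponential variables have sum at most~$\lambda_*a$. By
Markov's inequality, we can choose $C_1$ independently of~$L$ so that this
event has probability at least $c(L)>0$ for large~$a$.

On this event at most~$J_r$ customers of class~$r$ are admitted by
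time~$La$, because $M$ long ones fill the network. So, outside a set of
times of measure at most $(pC_1+1)a$, the state is maximal and contains no
short customer. Before time~$La$, such a state can only be left through the
departure of an initial customer. The remaining part of $[0,La]$ thus
consists of at most $M+1$ rests, and (i) follows with $L\geq pC_1+M+3$.

For~(ii), require instead that exactly~$M$ of the first~$J_r$ service times
lie in $(a,2a]$, and that the others be at most~$a$.
\end{proof}

Our first main estimate says that it is hard to get away from a closed set.

\begin{lemma}
\label{l_upper}
Let $1\leq h<1+\gamma$, and let $B$ be $h$-closed, of height~$K$. Then, for
$1\leq s\leq T$,
\[
 \IQ_T\big[Y_0\in B,\ Y\text{ leaves $B^h$ during }[0,s]\big]
 \lesssim g(T)^{K-h}\frac{s}{U_h(s)} .
\]
\end{lemma}

\begin{proof}
We may assume that $K\geq h$, as otherwise $B^h=\NN$. Write $U=U_h$. Let
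$\zeta_t$ be the list of the classes and \emph{total} service times of the
customers present at~$t$. Order the customers of a list~$\zeta$ by
decreasing service time, breaking ties by class. The \emph{core} of~$\zeta$
is its shortest initial segment of height larger than $K-h$. Let
$\rho(\zeta)$ be the smallest service time in the core, with
$\rho(\zeta)=0$ if there is no core. Define
\[
 \chi(\zeta)=\min\big\{1,\,U(\rho(\zeta))/U(s)\big\}
\]
if the core exists and its state is $\leq n$ for some $n\in B$, and
$\chi(\zeta)=0$ otherwise. If $\chi(\zeta)>0$, then the state of~$\zeta$,
and every state above it, belongs to~$B^h$. So the event in the lemma
requires either that $Y_0\in B$ and $\chi(\zeta_0)<1/2$, or that
$\sup_{t\leq s}|\chi(\zeta_t)-\chi(\zeta_0)|\geq1/2$.

Let $\rho_0=0$ and $\rho_i=2^{i-1}$ for $i\geq1$. Say that $\zeta$ has
\emph{level}~$i$ if $\rho_i\leq\rho(\zeta)<2^i$. In that case the customers
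with service times at least~$2^i$ have total height at most $K-h$. Each of
the others contributes a factor at most $m_r(2^i)$ to the mass. As
in~\eqref{mass}, we get for $|t|\leq T$, $2^i\leq2T$ and any~$K'$ that
\begin{equation}
\label{levels}
 \IQ_T[H(Y_t)\leq K',\ \zeta_t\text{ has level }i]
 \lesssim g(T)^{K-h}g(2^i)^{K'-K+h}.
\end{equation}
Applying Markov's inequality to $1-\chi$, we obtain
\begin{align}
 \IQ_T[Y_0\in B,\ \chi(\zeta_0)<1/2]
 &\lesssim\frac{g(T)^{K-h}}{U(s)}
 \sum_{i:\,\rho_i<s}g(2^i)^h\int_{\rho_i}^sg(t)^{-h}dt\notag\\
 &\lesssim g(T)^{K-h}\frac s{U(s)},
 \label{initial}
\end{align}
since $\sum_{i:\,\rho_i\leq t}g(2^i)^h\lesssim g(t)^h$.

For a list~$\zeta$ with state~$n$, let $\zeta'$ be the list obtained by
adding a customer of class~$r$ with service time~$\ell$, and put
\[
 V_j(\zeta)=\sum_r\lambda_r(n)
 \int\big(\chi(\zeta')-\chi(\zeta)\big)^jF_r(d\ell),\qquad j=1,2.
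\]
We claim that
\begin{equation}
\label{energy}
 \int V_2(\zeta_t)\,d\IQ_T\lesssim g(T)^{K-h}/U(s),\qquad|t|\leq T.
\end{equation}
Suppose that $\chi(\zeta')\neq\chi(\zeta)$. Then $n+e_r\in B^h$ and
$\ell\geq\rho(\zeta)$, and hence $\rho(\zeta)\leq\rho(\zeta')\leq\ell$.
There are two cases.

First, let $n+e_r\in B$. Then $\chi=\min\{1,U(\rho)/U(s)\}$ for both lists.
So only the levels with $\rho_i<s$ contribute, and at level~$i$ the
increment of~$\chi$ is at most $(U(\ell)-U(\rho_i))/U(s)$. Since $h\geq1$,
Potter's bounds give
\[
 \int_{\ell\geq\rho_i}\big(U(\ell)-U(\rho_i)\big)^2F_r(d\ell)
 \lesssim\big(2^ig(2^i)^{-h}\big)^2\,2^{-i}g(2^i)^{w_r}.
\]
By~\eqref{levels} with $K'=K-w_r$, the contribution of this case is at most
\[
 \frac{Cg(T)^{K-h}}{U(s)^2}\sum_{i:\,\rho_i<s}2^ig(2^i)^{-h}
 \lesssim\frac{g(T)^{K-h}}{U(s)}.
\]

Second, let $n+e_r\in B^h\setminus B$, so that $H(n)\leq K-\gamma-w_r$. The
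increment of~$\chi$ is at most $U(\ell)/U(s)$ in absolute value, and
\[
 \int_{\ell\geq\rho_i}U(\ell)^2F_r(d\ell)
 \lesssim U(2^i)^2\,2^{-i}g(2^i)^{w_r}.
\]
So the lists with $\rho(\zeta)<T$ contribute at most
\[
 \frac{Cg(T)^{K-h}}{U(s)^2}\sum_{i\geq0}U(2^i)^2\,2^{-i}g(2^i)^{h-\gamma},
\]
and the series converges because $h-\gamma<1$. By~\eqref{mass}, the lists
with $\rho(\zeta)\geq T$ contribute at most
$Cg(T)^{K-\gamma}/T\lesssim g(T)^{K-h}/U(T)$. This proves~\eqref{energy}.

Let $Z_t$ be the sum of the jumps of $\chi(\zeta_\cdot)$ at the arrivals in
$(0,t]$, minus $\int_0^tV_1(\zeta_v)\,dv$. Under the finite
measure~$\IQ_T$, this is a martingale in the filtration that reveals
service times on arrival. Its predictable quadratic variation is
$\int_0^tV_2(\zeta_v)\,dv$. Let $Z^*$ be the same martingale for the
trajectory run backwards from time~$s$. Reversal turns departures into
arrivals and preserves the lists. The two compensators therefore cancel,
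and away from the jump times
\[
 \chi(\zeta_t)-\chi(\zeta_0)=Z_t-(Z^*_s-Z^*_{s-t}),\qquad0\leq t\leq s.
\]
Doob's inequality and~\eqref{energy} now give
\[
 \IQ_T\Big[\sup_{t\leq s}|\chi(\zeta_t)-\chi(\zeta_0)|\geq1/2\Big]
 \lesssim g(T)^{K-h}\frac s{U(s)}.
\]
Together with~\eqref{initial}, this proves the lemma.
\end{proof}

By Lemma~\ref{l_compare}(ii), it follows that for such~$B$ and $n\in B$
\begin{equation}
\label{exit}
 \IP_{n,T}[Y\text{ leaves $B^h$ by time }4T]\lesssim\eps_h(T).
\end{equation}
Put $\eta=\gamma/3$. Lemma~\ref{l_compare}(ii), \eqref{mass} and Markov's
inequality give, for every~$n$,
\begin{equation}
\label{low}
 \IP_{n,T}\Big[\int_0^{4T}\mathbf 1\{H(Y_t)<H(n)\}\,dt\geq T^{1-\eta}\Big]
 \lesssim T^\eta g(T)^{-\gamma}\lesssim T^{-\eta}.
\end{equation}

In the critical cases, we have to chain these estimates over the scales
without losing more than a constant factor. For $T=2^k$, cut $[T,2T]$ into
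consecutive intervals of lengths $T/2,T/4,\ldots$. Search the $i$th of them
for a rest of length $4^{-i}T$, and give up once $4^{-i}<T^{-\eta}$. Let
$\tau_k$ be the moment at which the first such rest is completed, and let
$i_k$ be the index of its interval (both are infinite if the search fails).
By Lemma~\ref{l_rest}(i), for large~$k$ and conditionally on the past at
time~$2^k$,
\begin{equation}
\label{search}
 \IP[i_k>i]\lesssim\exp(-c2^i)
 \qquad\text{whenever }4^{-i}\geq2^{-\eta k}.
\end{equation}

\begin{lemma}
\label{l_stay}
Let $k_0$ be large. Suppose that at time $2^{k_0}$ the network is in a
maximal state~$n$, with all ages at least~$2^{k_0}$, and put
$\tau_{k_0}=2^{k_0}$, $i_{k_0}=0$.
\begin{itemize}
\item[(i)] With probability at least $1-C2^{-\eta k_0}$, the proportion of
time spent at heights below $H(n)$ tends to~$0$.
\item[(ii)] Let $n\in B$, with $B$ and $h$ as in Lemma~\ref{l_upper}, and
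let $k_0\leq k_1\leq\infty$. With probability at least
\[
 1-C2^{-\eta k_0}-C\sum_{k=k_0}^{k_1}\eps_h(2^k),
\]
for all finite $k\in[k_0,k_1]$ we have $\tau_k<\infty$ and
$Y_{\tau_k}\in B$, and $Y$ stays in~$B^h$ during $[\tau_{k_0},\tau_k]$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{search}, the $k$th search fails with probability at most
$C2^{-\eta k}$, and $\IE[4^{Mi_k};\,i_k<\infty]\leq C$. Apply
Lemma~\ref{l_compare}(iii) at the stopping time~$\tau_k$, with $T=2^k$ and
$q=4^{-i_k}$. By~\eqref{low}, the probability that $Y$ spends time at least
$T^{1-\eta}$ below the height $H(Y_{\tau_k})$ during $[\tau_k,\tau_k+4T]$
is at most $CT^{-\eta}$. This interval contains the rest that ends
at~$\tau_{k+1}$, whose length exceeds $T^{1-\eta}$. So, outside an event of
probability $C2^{-\eta k_0}$, all searches succeed, $H(Y_{\tau_k})$ is
nondecreasing, and the time spent below $H(n)$ up to time~$t$ is
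$O(t^{1-\eta})$. This gives~(i).

In the same way, \eqref{exit} shows that the probability that
$Y_{\tau_k}\in B$ and $Y$ leaves~$B^h$ during $[\tau_k,\tau_k+4T]$ is at
most $C\eps_h(T)$. The states of $B^h\setminus B$ are lower than those
of~$B$, so (ii) follows by induction on~$k$.
\end{proof}

We now come to the second main estimate, which shows that~\eqref{exit} has
the right order for $h=1$.

\begin{lemma}
\label{l_lower}
Let $A$ be a set of maximal states of height~$K$, and let
$\Gamma\subset\NN\setminus A$. Let $n\in A$ and $n'\notin A$ be such that
$n'\in\Gamma$ or $H(n')=K$, and put $h=d(n,n')$. Assume either that $h<1$,
or that $h=1$ and $A$ is $1$-closed. Then there are $q,c>0$ with the
following property. For every large~$T$ there is $n_1\in A$ such that, with
$\IP_{n_1,T}$-probability at least $c\,\eps_h(T)$, by time~$2T$ the network
visits~$\Gamma$ or completes a rest of length~$qT$ in a state outside~$A$
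of height at least~$K$.
\end{lemma}

\begin{proof}
For $0\leq s\leq T$ let
\[
 E_s=\{Y_0\in A\}\cap\{Y_s\notin A\text{ or $Y$ visits $\Gamma$ during }[0,s]\},
\]
and let $\Theta=\sup_{s\leq T}\IQ_{4T}[E_s]$. We first prove that
\begin{equation}
\label{Theta}
 \Theta\gtrsim\eps_h(T)g(T)^K.
\end{equation}

Let $u_s(x)=\IP_x[Y_{T-s}\in A,\ Y\text{ avoids $\Gamma$ during }[0,T-s]]$.
Let $\IQ'$ be the restriction of~$\IQ$ to the event that all ages at
time~$0$ are at most~$2T$. Under~$\IQ'$, the process $X_s=u_s(\xi_s)$ is
the conditional probability of an event that increases with~$s$. It is
therefore a submartingale with values in $[0,1]$. Between the jumps
of~$\xi$ it is either zero or a ratio of two monotone right-continuous
functions of~$s$, obtained by conditioning on the absence of a jump up to
time~$s$. Hence $X$ is c\`adl\`ag. Moreover, $X_{s-}=u_s(\xi_{s-})$ a.e.\
at the departures of customers older than~$t_0$, because these departure
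times have densities.

For a bounded nonnegative submartingale, the expected sum of squared jumps
is at most the expectation of $X_T^2-X_0^2$. Since
$X_T=\mathbf 1\{Y_T\in A\}$ and $X_0^2\geq(2X_0-1)\mathbf 1\{Y_0\in A\}$,
we get
\begin{equation}
\label{jumps}
 \int\sum_{0<s\leq T}(X_s-X_{s-})^2\,d\IQ'
 \leq\IQ'[Y_0\notin A,\,Y_T\in A]+2\IQ'[E_T]\leq3\Theta,
\end{equation}
where the first term was bounded by time reversal.

For a function~$u$ of age configurations, define
\[
 \DD(u)=\int_{\text{all ages}\,\leq T}\ \sum_{j:\,a_j\geq t_0}
 \frac{\big(u(x)-u(x^j)\big)^2}{a_j}\,\mu(dx).
\]
Here $a_j$ is the age of customer~$j$, and $x^j$ is~$x$ with that customer
removed. Apply Lemma~\ref{l_rest}(ii) to the network run backwards from a
time $s\leq T$. It shows that, on configurations with all ages at most~$T$,
the distribution of~$\xi_s$ under~$\IQ'$ is at least~$c\mu$. A customer of
age $a\geq t_0$ departs at rate $f_r(a)/\bar F_r(a)\asymp1/a$. So
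\eqref{jumps} implies that
\begin{equation}
\label{Dupper}
 \int_0^T\DD(u_s)\,ds\lesssim\Theta .
\end{equation}

Next we bound $\DD$ from below. Let $y=n\wedge n'$, and let
$b\in\{t_0,2t_0,\ldots,T/2\}$. Denote by $\langle u\rangle_{n,b}$ the mean
of~$u$ in state~$n$ when the ages are independent, uniform on $[T/2,T]$ for
the customers of~$y$, and uniform on $[b,2b]$ for those of $n-y$. Denote by
$\langle u\rangle_y$ the mean when the latter customers are absent.

We pass from $\langle u\rangle_{n,b}$ to $\langle u\rangle_{n,2b}$ by
treating the customers of $n-y$ one at a time: we remove the customer, and
then put it back with an age in $[2b,4b]$. Each distribution with state~$n$
met on the way has density at most $Cg(T)^{h-K}g(b)^{-h}$ with respect
to~$\mu$. Therefore
\[
 \big(\langle u\rangle_{n,b}-\langle u\rangle_{n,2b}\big)^2
 \lesssim g(T)^{h-K}\,b\,g(b)^{-h}\,\DD_b(u),
\]
where $\DD_b$ is the part of~$\DD$ with $a_j\in[b,4b]$. Removing the
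customers of $n-y$ one by one gives, similarly,
\begin{equation}
\label{bottom}
 \big(\langle u\rangle_{n,t_0}-\langle u\rangle_y\big)^2
 \lesssim g(T)^{h-K}\DD(u).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{Poincare}
 \big(\langle u\rangle_{n,T/2}-\langle u\rangle_y\big)^2
 \lesssim g(T)^{h-K}U_h(T)\DD(u).
\end{equation}
The bound~\eqref{bottom} also holds with $n'$ in place of~$n$, and so
does~\eqref{Poincare} if $H(n')=K$.

By stationarity, $1-\langle u_s\rangle_{n,T/2}\lesssim g(T)^{-K}\Theta$. If
$n'\in\Gamma$, then $\langle u_s\rangle_{n',t_0}=0$. If $H(n')=K$, then
$\langle u_s\rangle_{n',T/2}\lesssim g(T)^{-K}\Theta$ by time reversal. So
either $\Theta\geq cg(T)^K$, or
$\DD(u_s)\gtrsim g(T)^{K-h}/U_h(T)$ for all $s\leq T$. In view
of~\eqref{Dupper}, both alternatives give~\eqref{Theta}.

It remains to attach a rest to each end of the trajectory. Fix~$s$ with
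$\IQ_{4T}[E_s]\geq\Theta/2$, and let $a=qT$ with $q\leq1/(2L)$. Apply
Lemma~\ref{l_rest}(i) backwards from time~$0$ and forwards from time~$s$.
The event that $E_s$ occurs and each of $[-La,0]$ and $[s,s+La]$ contains a
rest of length~$a$ then has $\IQ_{4T}$-measure at least
$c_1\eps_h(T)g(T)^K$, where $c_1$ does not depend on~$q$. Choose one such
rest in each of the two intervals, and discard the trajectories on which
\begin{itemize}
\item[(a)] $Y_s$, or the state of one of the two rests, has height less
than~$K$; or
\item[(b)] the state of the first rest is outside~$A$ and has height at
least~$K$; or
\item[(c)] the state of the second rest is in~$A$, while $Y_s\notin A$ and
$H(Y_s)\geq K$.
\end{itemize}
Each rest contains one of $L+1$ deterministic equally spaced times. So,
by~\eqref{mass}, case~(a) has measure at most $Cg(T)^{K-\gamma}$, which is
$o(\eps_h(T)g(T)^K)$. By time reversal, cases (b) and~(c) have measure at
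most~$C\Delta$, where
\[
 \Delta=\IQ_{8T}\big[Y_0\in A,\text{ and }Y_t\notin A,\ H(Y_t)\geq K
 \text{ for some }t\in[0,La]\big].
\]
Let $T$ be large depending on~$q$. The states of~$A$ are maximal, so the
last event requires an initial customer to depart by time~$La$. This gives
$\Delta\lesssim q^{\min_rw_r}g(T)^K$, which suffices if $h<1$. If $h=1$,
then Lemma~\ref{l_upper} and the slow variation of~$U_1$ give
$\Delta\lesssim q\,\eps_1(T)g(T)^K$. So we can fix~$q$ so small that the
remaining trajectories have measure at least
$\frac12c_1\eps_h(T)g(T)^K$.

On each of them there is a time $t\in\frac a2\Z\cap[-La,0]$ at which
$Y_t\in A$ and all ages are at least~$a/2$. Also, the event described in
the lemma occurs during $[t,t+2T]$. There are boundedly many choices of~$t$
and~$Y_t$, so Lemma~\ref{l_compare}(iv) completes the proof.
\end{proof}

Since $d$ is symmetric on states of equal height, a $1$-closed set is a
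disjoint union of minimal nonempty $1$-closed sets. We call these
\emph{blocks}. Inside a block the network moves easily.

\begin{lemma}
\label{l_block}
Let $B$ be a block and $n,n'\in B$. For large~$T$, with
$\IP_{n,T}$-probability at least~$c$, by time~$CT$ and without
leaving~$B^1$ the network reaches state~$n'$ with all ages at least~$cT$.
\end{lemma}

\begin{proof}
By minimality, Lemma~\ref{l_lower} applies to every nonempty proper
subset~$A$ of~$B$, with $\Gamma=\emptyset$ and some $h<1$. By~\eqref{exit},
the probability of leaving~$B^1$ by time~$2T$ tends to~$0$. So, from some
state of~$A$, with probability at least~$c$ the network completes a rest of
length~$qT$ in some given state of $B\setminus A$, by time~$2T$ and without
leaving~$B^1$. For each~$T$, such moves thus form a strongly connected
directed graph on~$B$. We concatenate at most $|B|$ of them using
Lemma~\ref{l_compare}(i).
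\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}]
Let $n\leq n'$, with $n'$ maximal, and fix~$T$. From any age configuration
with state~$n$, with probability at least $c(T)>0$ the network follows a
prescribed increasing path to~$n'$ and then rests there for time~$T$. This
holds because $\inf_{a\geq0}\bar F_r(a+T+1)/\bar F_r(a)>0$.

By L\'evy's $0$--$1$ law, an event whose conditional probability is at
least~$c$ whenever $Y_t=n$ occurs a.s.\ on $\{n\in\RR\}$. Combining these
two remarks with Lemma~\ref{l_stay} and~\eqref{hstar}, we obtain that a.s.:
\begin{itemize}
\item[(A)] if $n\in\RR$ and $n\leq n'\in\NN$, then $n'\in\RR$;
\item[(B)] the proportion of time spent at heights below
$\max_{n\in\RR}H(n)$ tends to~$0$;
\item[(C)] if $\RR$ meets a trap~$W$, then $\RR\subset\overline W$.
\end{itemize}
Starting from the empty state, we also see that $\RR$ meets any given trap
with positive probability.

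Fix $D\subset\NN$ with $\IP[\RR=D]>0$. It suffices to find a trap~$W$ with
$\overline W\subset D$. Indeed, (C) then gives $D=\overline W$, and (B)
gives the limit in the theorem. If $\RR=\overline W$ meets a trap~$W'$,
then $\overline W\subset\overline{W'}$ by~(C), so $W$ and~$W'$ have the
same height and $W'=W$. Hence every trap occurs with positive probability.

Let $K$ be the largest height in~$D$, and let $D_K$ be the set of states
of~$D$ of that height. By~(A), these states are maximal. Put
$\Gamma=\NN\setminus D$ and
\[
 \varphi(x)=\IP_x[Y\text{ visits }\Gamma],\qquad
 \varphi_k(n)=\IP_{n,2^k}[Y\text{ visits }\Gamma],\qquad
 \varphi_k(A)=\max_{n\in A}\varphi_k(n).
\]
The process $\varphi(\xi_t)$ is a supermartingale, and it tends to~$0$ on
$\{\RR=D\}$. By Lemma~\ref{l_rest}(i), a.s.\ infinitely many of the
intervals $[2^k,2^{k+1}]$ contain a rest of length $2^k/L$. At the end of
such a rest all ages lie in $[2^k/L,2^{k+1}]$. By~(B), on $\{\RR=D\}$ its
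state is in~$D_K$ if $k$ is large. Lemma~\ref{l_compare}(i) now shows that
$\liminf_k\varphi_k(n)=0$ for some $n\in D_K$.

We can therefore choose a nonempty set $A\subset D_K$, maximal under
inclusion, such that
\begin{equation}
\label{defA}
 \liminf_{k\to\infty}\varphi_k(A)=0 .
\end{equation}
Call a pair $(n,n')$ \emph{bad} if $n\in A$ and
$n'\in\Gamma\cup(D_K\setminus A)$. We will show that $n\not\to n'$ for all
bad pairs. This means that $A$ has property~\eqref{trap}, so it contains a
trap~$W$, and that $\overline W\subset D$, as required.

Suppose that some bad pair has $d(n,n')<1$. For $k\leq k'$ write
\[
 \beta(k,k')=\min\big(\{1\}\cup
 \{\varphi_j(n_2):k\leq j\leq k',\ n_2\in D_K\setminus A\}\big).
\]
Lemma~\ref{l_lower} and Lemma~\ref{l_compare}(i) give
$\varphi_k(A)\gtrsim\beta(k,k)$ for all large~$k$. So some state can be
added to~$A$ while keeping~\eqref{defA}, which contradicts maximality. Thus
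$A$ is $1$-closed and $A^1\subset D$. If $U_1(\infty)<\infty$, we are done.

It remains to exclude a bad pair with $d(n,n')=1$ when
$U_1(\infty)=\infty$. Suppose that there is one. Fix a small $\theta>0$.
Since $\eps_1\to0$ and $\sum_j\eps_1(2^j)=\infty$, for large~$k$ we can
choose $k'$ so that
\[
 \theta\leq\sum_{j=k}^{k'}\eps_1(2^j)\leq2\theta .
\]
Start the network at time~$2^k$ in a uniformly chosen state of~$A$, with
all ages equal to~$2^k$. Then no age ever exceeds the current time.

Let $j\in[k,k']$ and $n_1\in A$, and let $B$ be the block containing~$n_1$.
Take $\theta$ small enough and $k$ large. By Lemma~\ref{l_stay}(ii)
and~\eqref{search}, with probability at least $1/(2|A|)$ the network starts
in~$B$, stays in~$B^1$ until time~$\tau_j$, and has $Y_{\tau_j}\in B$ and
$i_j\leq C$. Now use Lemmas~\ref{l_compare}(i) and~\ref{l_block}. With
probability at least~$c$, at some time in $[2^j,C2^j]$ the network is in
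state~$n_1$, with all ages of order~$2^j$, and has not yet left~$A^1$. As
$\varphi(\xi_t)$ is a supermartingale, it follows that
\begin{equation}
\label{hold}
 \varphi_j(A)\lesssim\varphi_k(A),\qquad k\leq j\leq k'.
\end{equation}

Next, let $n_1$ be the state given by Lemma~\ref{l_lower} for $T=2^j$, and
continue the above trajectory with the event of that lemma. We obtain an
event~$G_j$ of probability at least $c\,\eps_1(2^j)$. On~$G_j$, the
supermartingale $\varphi(\xi_t)$ reaches the level $c\beta(k,k')$. Also,
the first exit from~$A^1$ occurs during $[2^j,C2^j]$, because $A^1$ is
disjoint from $\Gamma\cup(D_K\setminus A)$. Consequently only boundedly
many of the events~$G_j$ can occur together, and their union has
probability at least~$c\theta$. By the maximal inequality,
\[
 \varphi_k(A)\gtrsim\theta\beta(k,k').
\]

Let $k\to\infty$ along a sequence with $\varphi_k(A)\to0$. Passing to a
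subsequence, we find $n_2\in D_K\setminus A$ and $j=j(k)\in[k,k']$ with
$\varphi_j(n_2)\to0$. By~\eqref{hold}, the set $A\cup\{n_2\}$
satisfies~\eqref{defA}. This contradicts the maximality of~$A$, and the
theorem is proved.
\end{proof}

Let us see how much of the test of~\cite{Popov} survives the interaction.

\begin{corollary}
Let the assumptions of Theorem~\ref{t_main} hold. If
$\int_1^\infty\pi_t(0)\,dt=\infty$, then a.s.\ all states are recurrent;
otherwise the empty state is a.s.\ transient. If there is only one class,
as in the Erlang and Engset systems, then
\[
 \liminf_{t\to\infty}Y_t
 =\min\Big\{k:\int_1^\infty\pi_t(k)\,dt=\infty\Big\}\qquad\text{a.s.}
\]
\end{corollary}

\begin{proof}
By~\eqref{product}, $\pi_t(n)\asymp g(t)^{H(n)-H^*}$, where
$H^*=\max_\NN H$. For a trap~$W$ of height~$K$, we have $0\in\overline W$
if and only if $K<h_*$, and then $\overline W=\NN$ and $K=H^*$. So this
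happens for all traps if $H^*<h_*$, and for none otherwise. With one class,
the only trap consists of the largest state, and~\eqref{test} becomes the
stated test.
\end{proof}

For other states, the test based on~$\pi_t$ can fail. Suppose that all
classes have the same service time~$S$, satisfying~\eqref{tails}, and let
\[
 j_0=\max\Big\{j\in\Z_+:\int_1^\infty\big(\IE(S\wedge t)\big)^{-j}dt=\infty\Big\}.
\]
Then $n\to n'$ means that $n'$ is obtained from~$n$ by removing at
most~$j_0$ customers and adding any number. For a density of order
$t^{-1-\alpha}$ we have $j_0=\lfloor1/(1-\alpha)\rfloor$, so the
classification can change only at $\alpha=\frac12,\frac23,\frac34,\ldots$.
For a density of order $t^{-3/2}(\ln t)^b$, we have $j_0=2$ if $b\leq1/2$,
and $j_0=1$ otherwise.

In the next two examples there is at most one customer of each class, so
states are sets of classes. First, let the states be the subsets of
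$\{1,3\}$ and of $\{2,4\}$, as for four routes on a ring, and let $j_0=1$.
There are two traps. With positive probability only the odd classes are
served from some time on, and otherwise only the even ones. So, unlike in
the $M/G/\infty$ queue, recurrence obeys no $0$--$1$ law.

Second, let the states be the subsets of $\{1,2,3\}$, of $\{3,4\}$ and of
$\{4,5\}$, and let $j_0=2$. The only trap consists of the state
$\{1,2,3\}$, and the recurrent states are those that meet this set. Thus
$\{4,5\}$ is a.s.\ transient, although $\pi_t$ gives it far more weight
than the recurrent state~$\{3\}$. It is even joined to the trap by a path
along which all the integrals $\int^\infty\pi_t(n)\,dt$ diverge. One may be
tempted to view~\eqref{product} as a cooling schedule, for which the
relevant quantity would be the lowest height along a path, as in Hajek's
theorem~\cite{Hajek}. The example shows that what counts here is instead
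the number of customers that have to be exchanged.

Finally, the local maxima in which the network settles can be good ones.
Still with a common service time, suppose that all links have unit capacity
and each class uses at most $\kappa\geq3$ of them. A state of a trap is
then a packing of routes that cannot be enlarged by an exchange removing at
most~$j_0$ of them. Hurkens and Schrijver~\cite{HS} showed that such a
packing has at least $2/\kappa-\delta$ times the largest possible size,
once $j_0$ is large enough in terms of $\kappa$ and $\delta>0$ alone. By
Theorem~\ref{t_main}, for a tail index close enough to~$1$, the long-run
average number of customers in service is a.s.\ at least this fraction of
the optimum, whatever the size of the network and the arrival rates.

\end{document}
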